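# Exact Error Orders for Optimal Control Problems with a Noisy Pointwise State Constraint

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study a linear-quadratic Poisson control problem in dimension $N$ with control and state constraints. The state bound has Hölder smoothness $s$ and is known up to an error $\sigma$ in $L^p$. We determine the best worst-case accuracy with which any method can recover the optimal control. On a sufficiently large class of bounds with a uniform Slater condition, the exact order is $\sigma^{s/(2s+2N/p)}$. Hence no finite smoothness improves the known exponent $1/2$. If the two constraints are active on separated sets, the order is different and has transitions at $s=2$ and $s=4$. For $p\ge2$ its exponent is independent of $N$. Here the lower bound requires that the class contain a problem with a nondegenerate active ball. Both results hold for all $s>0$, $1\le p\le\infty$ and $N\ge2$, and one convex problem of Lavrentiev type attains both orders. Feasible approximations and Gaussian noise are also treated.

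**Keywords.** Optimal control, state constraints, noisy data, optimal recovery, Lavrentiev regularization, minimax rates

**Mathematics Subject Classification (2020).** Primary 49K40, secondary 49K20, 49N10, 65J20, 62G08

## 1. Introduction

Our subject is the problem

$$
(\mathrm P)\quad\begin{cases}
\min\ \dfrac12\|y-y_d\|^2_{L^2(\Omega)}+\dfrac\nu2\|u\|^2_{L^2(\Omega)}\\[2pt]
\text{subject to}\quad -\Delta y=u\ \text{ in }\Omega,\quad y=0\ \text{ on }\partial\Omega,\\
\phantom{\text{subject to}}\quad 0\le u\le b\ \text{ a.e. in }\Omega,\quad y_c\le y\ \text{ in }\Omega'.
\end{cases}
$$

Here $\Omega'\Subset\Omega\subset\mathbb R^N$, $N\ge2$, are bounded Lipschitz domains, $\nu,b>0$, and $y_d\in L^\infty(\Omega)$. We write $\bar u(y_c)$ and $\bar y(y_c)$ for the optimal control and state. Instead of $y_c$, we are given a function $g$ with $\|g-y_c\|_{L^p(\Omega')}\le\sigma$.

On an open active set one has $\bar u=-\Delta y_c$, so (P) contains the ill-posed task of differentiating the data twice. Nevertheless, Cherednichenko and Rösch [6] proved that the control error is $O(\sqrt\varepsilon+\sqrt\sigma)$ if $p=\infty$ and a Slater point exists. Here $\varepsilon$ is the parameter of the Lavrentiev constraint $g\le y+\varepsilon u$ from [15], and the proof uses a technique of Alt [1]. This leaves open how ill-posed (P) really is. Smooth data might allow a better exponent. For $p<\infty$, on the other hand, inserting $g$ into the constraint can make the problem infeasible.

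Further regularization estimates were obtained in [5, 14], and stability for semilinear equations in [13]. Lipschitz stability for more regular perturbations is studied in [11] and, for mixed constraints with separated active sets, in [2]. Interpolation between Hölder and Lebesgue norms is used in [12] to estimate penalty errors. Improved regularity of multipliers is shown in [4]. We know of no earlier lower bound for (P) that applies to all methods.

For a class $\mathcal A$ of state bounds, the best possible accuracy is

$$
E_p(\sigma,\mathcal A):=\inf_R\ \sup\big\{\|R(g)-\bar u(y_c)\|_{L^2(\Omega)}:\ y_c\in\mathcal A,\ \|g-y_c\|_{L^p(\Omega')}\le\sigma\big\},\tag{1}
$$

where $R$ runs through all maps $L^p(\Omega')\to L^2(\Omega)$, cf. [16]. We consider two classes, defined precisely in Section 2. The class $\mathcal F$ consists of the bounds with $C^s$ norm at most $L$ and Slater margin $\tau$. In its subclass $\mathcal G$, the control bounds are inactive near the active set of the state constraint. For $L$ large and $\tau$ small we prove

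$$
E_p(\sigma,\mathcal F)\asymp\omega_{\mathcal F}(\sigma):=\sigma^{\frac{s}{2(s+N/p)}}.\tag{2}
$$

If $\mathcal G$ contains a problem with a nondegenerate active ball (Assumption (C) in Section 5), then

$$
E_p(\sigma,\mathcal G)\asymp\omega_{\mathcal G}(\sigma):=\sigma^\theta,\qquad
\theta=\begin{cases}
\dfrac{s}{2(s+2/p)},&0<s\le2,\\[8pt]
\dfrac{s}{2(s+(4-s)/p)},&2<s\le4,\\[8pt]
\min\Big\{1-\dfrac2s,\ \dfrac{s-2+N/2}{s+N/p}\Big\},&s>4.
\end{cases}\tag{3}
$$

There is one exception to this definition. For $N=2$ and $s\le2$, the exact order is $\omega_{\mathcal G}(\sigma):=(\sigma|\log\sigma|^{-1/p})^\theta$.

For comparison, recovering $\Delta y_c$ has the exponent $1-2/s$ when $s>2$ and $p\ge2$. Thus, with separated constraints, (P) is strictly easier than numerical differentiation for $s<4$ and equally hard for $s\ge4$. Under the Slater condition alone, it is strictly harder for $s>4$.

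The upper bound in (2) amounts to [6] combined with interpolation. The new results are its optimality, which holds even for the state, and both bounds in (3).

Section 2 collects optimality conditions, and Section 3 gives the method and the upper bounds. The lower bounds follow in Sections 4 and 5. Section 6 determines the price of guaranteed feasibility, and Section 7 deals with random noise.

## 2. Optimality conditions

**Notation.** We write $\|\cdot\|$ and $(\cdot,\cdot)$ for the norm and inner product of $L^2(\Omega)$, and $\|\cdot\|_p$ for the norm of $L^p(\Omega')$. We put $D:=\overline{\Omega'}$ and $B_r:=B_r(0)$. With $s_0$ the largest integer strictly below $s$, we set $C^s:=C^{s_0,s-s_0}(\mathbb R^N)$. The positive constants $c,C$ may depend on the fixed data and on $s,p,L,\tau$, but not on the individual bound or on $\sigma$ and $\varepsilon$. The noise level $\sigma$ is small. We fix $\beta\in C_c^\infty(B_1)$ with $0\le\beta\le1=\beta(0)$.

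Let $S$ be the solution operator of the state equation, and set

$$
U:=\{u\in L^2(\Omega):0\le u\le b\},\qquad J(u):=\tfrac12\|Su-y_d\|^2+\tfrac\nu2\|u\|^2 .
$$

Let $G(x,\xi)\ge0$ be the Green function of $\Omega$. For $x\in D$ it differs from the fundamental solution $\Gamma(|x-\xi|)$ by a bounded function. For a measure $\mu$ on $D$ we put $G\mu:=\int G(x,\cdot)\,d\mu(x)\in L^1(\Omega)$. Then $(G\mu,u)=\langle\mu,Su\rangle$ for bounded $u$.

**Assumption (A).** The bound $\psi$ satisfies $\|\psi\|_{C^s}\le L$ and $\psi+\tau\le Sb$ on $D$.

**Assumption (B).** If $x\in D$ and $\bar y(\psi)(x)-\psi(x)\le\tau$, then $B_\tau(x)\subset\Omega'$ and $\tau\le\bar u(\psi)\le b-\tau$ a.e. in $B_\tau(x)$.

By the maximum principle, the second part of (A) says exactly that there is a Slater point with margin $\tau>0$. The class $\mathcal F=\mathcal F(s,L,\tau)$ is defined by (A), and $\mathcal G=\mathcal G(s,L,\tau)$ by (A) and (B). Restricted to $D$, the class $\mathcal F$ is convex and compact in $C(D)$.

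For $f\in L^1(\Omega)$, let $u[f]$ be the unique minimizer of $J(u)-(f,u)$ in $U$.

**Lemma 2.1.** *The control $u=u[f]$ is characterized in $U$ by either of the conditions*

$$
(J'(u)-f,v-u)\ge0\quad\forall v\in U,\qquad u=\Pi_{[0,b]}\big(\nu^{-1}(f-S(Su-y_d))\big),\tag{4}
$$

*where $\Pi_{[0,b]}$ is the pointwise projection. There is a constant $\Theta>0$ such that $u[f]=b$ a.e. on $\{f\ge\Theta\}$. For $v\in U$ and $e:=u[\tilde f]-u[f]$ we have*

$$
\tfrac\nu2\|v-u\|^2\le J(v)-J(u)-(f,v-u),\tag{5}
$$

$$
\nu\|e\|^2\le(\tilde f-f,e),\qquad \|e\|_{L^\infty(\Omega)}\le C\|\tilde f-f\|_{L^\infty(\Omega)}.\tag{6}
$$

*Proof.* Formulas (4), (5) and the first part of (6) follow from strong convexity. The constant $\Theta$ exists because $S(Su-y_d)$ is uniformly bounded for $u\in U$. By (4), $\nu|e|\le|\tilde f-f|+|S^2e|$. Moreover,

$$
\|S^2e\|_{L^\infty(\Omega)}\le C\|e\|_{L^N(\Omega)}\le\tfrac\nu2\|e\|_{L^\infty(\Omega)}+C\|e\|.
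$$

This gives the second part of (6). □

**Lemma 2.2.** *Let $\psi\in\mathcal F$. A control $u\in U$ with $Su\ge\psi$ on $D$ equals $\bar u(\psi)$ if and only if there is a measure $\mu\ge0$ on $D$ with $u=u[G\mu]$ and $\langle\mu,Su-\psi\rangle=0$. Every such multiplier satisfies $\mu(D)\le C$ and*

$$
\tfrac\nu2\|v-\bar u(\psi)\|^2+\langle\mu,Sv-\psi\rangle\le J(v)-J(\bar u(\psi))\qquad\forall v\in U.\tag{7}
$$

*For $\psi,\tilde\psi\in\mathcal F$ we have*

$$
\|\bar u(\psi)-\bar u(\tilde\psi)\|^2\le C\|\psi-\tilde\psi\|_\infty.\tag{8}
$$

*Proof.* The characterization is the Kuhn–Tucker theorem under the Slater condition, see [3]. Inequality (7) is (5), and $v=b$ yields $\tau\mu(D)\le J(b)$. Adding (7) for $\psi$ and for $\tilde\psi$, each tested with the other solution, gives (8). □

Estimate (8) is the stability result of [6] for $\varepsilon=0$. For noise in $L^p$ we need the averages

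$$
M_rh(x):=r^{-N}\int_{B_r(x)\cap\Omega'}|h|\,d\xi .
$$

**Lemma 2.3.** *Let $\mathcal A=\mathcal F$, or let $\mathcal A=\mathcal G$ and $s\le2$. Define $r$ by $r^s=\omega_{\mathcal A}(\sigma)^2$. If $\mu$ is a multiplier for some $\psi\in\mathcal A$ and $\|h\|_p\le2\sigma$, then $\langle\mu,M_rh\rangle\le Cr^s$.*

*Proof.* The function $\kappa(\xi):=r^{-N}\mu(B_r(\xi))$ has integral at most $C$. Fubini's theorem and Hölder's inequality give

$$
\langle\mu,M_rh\rangle=\int_{\Omega'}|h|\kappa\,d\xi\le C\sigma(\sup\kappa)^{1/p}.
$$

For $\mathcal F$ it suffices to use $\kappa\le Cr^{-N}$.

Now let $\psi\in\mathcal G$ and $x\in\operatorname{supp}\mu$. By (B), almost every $\xi\in B_{2r}(x)$ satisfies

$$
\Theta\ge G\mu(\xi)\ge(\Gamma(4r)-C)\,\mu(B_{2r}(x)).
$$

Hence $\kappa\le Cr^{-2}$ for $N\ge3$, and $\kappa\le Cr^{-2}|\log r|^{-1}$ for $N=2$. The definition of $r$ gives the claim. □

## 3. Error estimates for perturbed data

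Let $\Psi(g):=\{\psi\in\mathcal F:\|\psi-g\|_p\le\sigma\}$. In the spirit of the residual method [10], we minimize over all bounds that are compatible with the data. For $\varepsilon\ge0$ this leads to

$$
(\mathrm Q^\sigma_\varepsilon)\quad\begin{cases}\min J(u)\\ \text{subject to}\quad u\in U,\quad\psi\in\Psi(g),\quad\psi\le Su+\varepsilon u\ \text{ a.e. in }\Omega'.\end{cases}
$$

The admissible controls form a closed convex set containing $\bar u(y_c)$. Hence there is a unique optimal control $u^\sigma_\varepsilon$.

The next lemma assigns a local length scale to the difference of two bounds. Such scale functions are familiar from [9].

**Lemma 3.1.** *Let $\|\eta\|_{C^s}\le2L$. For $x\in D$, $0<r\le1$, $0\le i\le s_0$ and $1\le q\le\infty$,*

$$
r^i|D^i\eta(x)|\le C\big(r^s+r^{-N/q}\|\eta\|_{L^q(B_r(x)\cap\Omega')}\big).\tag{9}
$$

*The function $\varrho(x):=\max_{i\le s_0}|D^i\eta(x)|^{1/(s-i)}$ satisfies*

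$$
\varrho(\xi)\le C(\varrho(x)+|x-\xi|).\tag{10}
$$

*If in addition $\|\eta\|_p\le2\sigma$, then*

$$
\max_D\varrho\le C\sigma^{1/(s+N/p)},\qquad\|\varrho^s\|_p\le C\sigma.\tag{11}
$$

*Proof.* On $B_r(x)$, the function $\eta$ differs from its Taylor polynomial of degree $s_0$ by at most $Cr^s$. The set $B_r(x)\cap\Omega'$ contains a ball of radius $cr$. Equivalence of norms on polynomials gives (9). Taylor expansion of $D^i\eta$ gives (10).

Let $\varrho(x)>0$. Apply (9) with the index $i$ that attains the maximum, and with $r=c_1\varrho(x)$. Since $i<s$, the term $Cr^s$ can be absorbed if $c_1$ is small. We obtain

$$
\varrho(x)^{s+N/p}\le C\|\eta\|_{L^p(B_{c_1\varrho(x)}(x)\cap\Omega')}.
$$

This proves the first part of (11), and also the second if $p=\infty$.

By (10), $\varrho(\xi)\asymp\varrho(x)$ on this ball if $c_1$ is small. For $p<\infty$, Fubini's theorem therefore yields

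$$
\int_D\varrho^{sp}dx\le C\int_{\Omega'\cap\{\varrho>0\}}|\eta(\xi)|^p\varrho(\xi)^{-N}\,|B_{C\varrho(\xi)}|\,d\xi\le C\sigma^p.\qquad\square
$$

For $y_c\in\mathcal G$ we set $A:=\{x\in D:\bar y(y_c)(x)-y_c(x)\le\tau\}$ and $A':=\bigcup_{x\in A}B_\tau(x)$. The following estimate is of the type introduced by Falk [8].

**Lemma 3.2.** *Let $y_c\in\mathcal G$, $\psi\in\mathcal F$, and $\eta:=\psi-y_c$ with $\|\eta\|_\infty\le c$. If $\zeta\in C_c^2(A')$ and $|\Delta\zeta|\le\tau$, then*

$$
\|\bar u(\psi)-\bar u(y_c)\|^2\le C\big(\|\Delta\zeta\|^2+\|\eta-\zeta\|_{C(A)}\big).
$$

*Proof.* Let $(u_1,\mu_1)$ and $(u_2,\mu_2)$ belong to $y_c$ and $\psi$, respectively. Put $e:=u_2-u_1$ and $v:=-\Delta\zeta$. By (8) and $|e|\le b$, the function $Se$ is uniformly small. Hence both multipliers are supported in $A$.

By (B), $u_1+v\in U$ and $J'(u_1)=G\mu_1$ on $A'$. Therefore

$$
(J'(u_2)-G\mu_2,\,v-e)\ge0,\qquad(J'(u_1)-G\mu_1,\,e-v)\ge0 .
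$$

We have $Se\le\eta$ on $\operatorname{supp}\mu_2$ and $Se\ge\eta$ on $\operatorname{supp}\mu_1$. Adding the two inequalities gives

$$
(\nu e+S^2e,\,e-v)\le\langle\mu_2-\mu_1,Se-\zeta\rangle\le\langle\mu_2-\mu_1,\eta-\zeta\rangle .
$$

Young's inequality and $\mu_i(D)\le C$ finish the proof. □

**Lemma 3.3.** *Let $s>2$, $y_c\in\mathcal G$, $\psi\in\mathcal F$ and $\|\psi-y_c\|_p\le2\sigma$. Then $\|\bar u(\psi)-\bar u(y_c)\|\le C\omega_{\mathcal G}(\sigma)$.*

*Proof.* Let $\varrho$ belong to $\eta=\psi-y_c$. Choose $\chi\in C_c^\infty(A')$ with $\chi=1$ on $A$ and with derivatives up to order two bounded in terms of $\tau$.

*The case $s>4$.* Take $\zeta=\chi\eta$. Then $|\Delta\zeta|\le C\varrho^{s-2}$, which is at most $\tau$ by (11). By Lemma 3.2, the squared error is at most $C\int_D\varrho^{2s-4}$.

If $2s-4\le sp$, this is at most $C\sigma^{2-4/s}$ by (11) and Hölder's inequality. Otherwise it is at most

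$$
C\sigma^p\big(\max_D\varrho\big)^{2s-4-sp}\le C\sigma^{(2s-4+N)/(s+N/p)}.
$$

These are the two exponents in the last line of (3).

*The case $2<s\le4$.* For $p=\infty$ the claim is (8). For $p<\infty$, define $\ell$ by $\ell^{sp+4-s}=\sigma^p$. Choose a smooth function $0\le\vartheta\le1$ that equals one near $\{x\in D:\varrho(x)\ge\ell\}$, vanishes at distance $c\ell$ and more from this set, and satisfies $|D^i\vartheta|\le C\ell^{-i}$.

By (10), $\varrho\ge c\ell$ on $\operatorname{supp}\vartheta$. At points of $D$ where $\vartheta\ne1$ or a derivative of $\vartheta$ is nonzero, we have $\varrho<\ell$. Hence $\zeta:=\chi\vartheta\eta$ satisfies

$$
\|\eta-\zeta\|_{C(A)}\le\ell^s,\qquad|\Delta\zeta|\le C\varrho^{s-2}\,1_{D\cap\{\varrho\ge c\ell\}}\le\tau .
$$

Since $2s-4\le sp$, (11) gives $\|\Delta\zeta\|^2\le C\ell^{2s-4-sp}\sigma^p=C\ell^s$. Now apply Lemma 3.2. □

We can now prove the upper bounds in (2) and (3).

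**Theorem 3.4.** *Let $\mathcal A\in\{\mathcal F,\mathcal G\}$, $y_c\in\mathcal A$ and $\|g-y_c\|_p\le\sigma$. Then*

$$
\|u^\sigma_\varepsilon-\bar u(y_c)\|\le C\big(\sqrt\varepsilon+\omega_{\mathcal A}(\sigma)\big).\tag{12}
$$

*In particular, every choice $0\le\varepsilon\le\omega_{\mathcal A}(\sigma)^2$ yields the order $\omega_{\mathcal A}(\sigma)$.*

*Proof.* First let $\varepsilon=0$. Then $u_0^\sigma=\bar u(\psi)$ for some $\psi\in\Psi(g)$, and $\eta=\psi-y_c$ satisfies $\|\eta\|_p\le2\sigma$. If $\mathcal A=\mathcal G$ and $s>2$, Lemma 3.3 applies.

In the other cases, let $\mu$ be a multiplier for $y_c$. Since $J(u_0^\sigma)\le J(\bar u(y_c))$, we obtain from (7), from (9) with $q=1$, and from Lemma 2.3 that

$$
\tfrac\nu2\|u^\sigma_0-\bar u(y_c)\|^2\le\langle\mu,y_c-Su_0^\sigma\rangle\le\langle\mu,|\eta|\rangle\le Cr^s+C\langle\mu,M_r\eta\rangle\le C\omega_{\mathcal A}(\sigma)^2 .
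$$

For $\varepsilon>0$ we use the convex combination of [6]. With $\delta=\varepsilon b/(\tau+\varepsilon b)$, the control $v=(1-\delta)u^\sigma_\varepsilon+\delta b$ is admissible for $(\mathrm Q^\sigma_0)$. Also $u^\sigma_0$ is admissible for $(\mathrm Q^\sigma_\varepsilon)$. Thus

$$
\tfrac\nu2\|u_0^\sigma-u^\sigma_\varepsilon\|^2\le J(u_0^\sigma)-J(u^\sigma_\varepsilon)\le J(v)-J(u^\sigma_\varepsilon)\le C\varepsilon.\qquad\square
$$

For $s\le2$, the numbers $s$, $L$ and $\tau$ need not be known.

**Theorem 3.5.** *Let $s\le2$ in Theorem 3.4. If $s>1$, assume that $B_\tau(x)\subset\Omega'$ for every active point $x$, which is automatic in $\mathcal G$. Then (12) also holds for the minimizer $u$ of $J$ in $U$ subject to*

$$
\|(g-Su-\varepsilon u)_+\|_p\le\sigma .
$$

*Proof.* The control $\bar u(y_c)$ is admissible. So (7) gives $\frac\nu2\|u-\bar u(y_c)\|^2\le\langle\mu,w\rangle$ with $w:=y_c-Su$. Moreover, $w\le\varepsilon b+h$ in $\Omega'$ for some $h$ with $\|h\|_p\le2\sigma$.

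At an active point $x$, the value $w(x)$ exceeds the mean of $w$ over $B_r(x)\cap\Omega'$ by at most $Cr^s$. For $s\le1$ this holds because $Su$ is uniformly Lipschitz near $D$. For $s>1$ it holds because $Su$ is superharmonic and the linear Taylor term of $y_c$ has mean zero. Hence $w\le Cr^s+\varepsilon b+CM_rh$ on $\operatorname{supp}\mu$, and Lemma 2.3 applies. □

**Remark 3.6.** In both methods the admissible set is independent of $y_d$. Adding the two variational inequalities shows that an $L^2$ error $\sigma_d$ in $y_d$ adds at most $\sigma_d/(2\sqrt\nu)$ to (12).

## 4. Lower bounds under the Slater condition

The lower bounds for (1) rest on the elementary inequality

$$
E_p(\sigma,\mathcal A)\ge\tfrac12\|\bar u(\psi)-\bar u(\tilde\psi)\|\qquad\text{if }\psi,\tilde\psi\in\mathcal A,\ \|\psi-\tilde\psi\|_p\le\sigma.\tag{13}
$$

We place a cluster of active points, of diameter about $d$, in a region where $u=b$. A suitable redistribution of the multiplier will change the state by $d^k$ globally, but only by $d^{2k}$ on the cluster.

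We may assume $0\in\Omega'$. Fix an integer $k>s/2$. Fix a set $X\subset B_{1/2}$ of $n_0$ points on which interpolation by polynomials of degree at most $2k$ is uniquely solvable. Choose $r_0$ with $B_{2r_0}\subset\Omega'$ and $G\ge2\Theta$ on $B_{r_0}\times B_{r_0}$, and put $O:=\Omega\setminus\overline B_{r_0}$.

If $f\ge\Theta$ on $B_{r_0}$, then $u[f]=b$ there, and by (4) the control $u[f]$ depends only on $f|_O$. For two such functions, (6) gives

$$
\|u[f]-u[\tilde f]\|_{L^\infty(\Omega)}\le C\|f-\tilde f\|_{L^\infty(O)}.\tag{14}
$$

For small $d>0$, let $\mu^0$ be the uniform probability measure on $dX$. Put $f^0:=G\mu^0$, $u^0:=u[f^0]$ and $y^0:=Su^0$.

All $x$-derivatives of $G$ are bounded on $B_{r_0/2}\times O$. Hence $u^0\to u[G(0,\cdot)]$ uniformly as $d\to0$. The limit is continuous on $\overline\Omega$, equals $b$ near the origin and vanishes on $\partial\Omega$. So there is a fixed ball $B^*\subset O$ with

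$$
b/4\le u^0\le3b/4\quad\text{on }B^*\text{ for all small }d.\tag{15}
$$

Finally, set $G_\alpha:=1_O\,\partial_x^\alpha G(0,\cdot)$. The constants below are independent of $d$.

**Lemma 4.1.** *For all small $d,t>0$ there is a function $f=\sum_{|\alpha|\le k}c_\alpha G_\alpha$ with $|c_\alpha|\le Ct$ such that $z:=S(u[f^0+f]-u^0)$ satisfies*

$$
\|z\|\ge ct,\qquad|z(x)|\le Ct|x|^k\quad\text{in }\Omega .
$$

*Proof.* Let $F_i$ be the span of the $G_\alpha$ with $|\alpha|\le i$. The functions $\partial^\alpha_xG(0,\cdot)$ are analytic in the connected set $\Omega\setminus\{0\}$. Therefore a nonzero element of $F_k$ vanishes on no open subset of $B^*$. Comparing the orders of the singularities at the origin shows also that $F_k\ne F_{k-1}$.

For small $f\in F_k$, let $e(f):=u[f^0+f]-u^0$. By (14) and (15), the control bounds are inactive on $B^*$. Thus $\nu e(f)+S^2e(f)=f$ there. Fix a nonzero $\varphi\ge0$ in $C_c^\infty(B^*)$. Equivalence of norms on $F_k$ gives

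$$
c\|f\|^2\le(f,\varphi f)=\big(Se(f),-\nu\Delta(\varphi f)+S(\varphi f)\big)\le C\|Se(f)\|\,\|f\| .
$$

Together with (6), this implies

$$
\|Se(f)\|\ge c\|f\|,\qquad(f,e(f))\ge c\|f\|^2,\qquad\|e(f)\|\le\|f\|/\nu.\tag{16}
$$

Take a unit vector $f^*\in F_k$ orthogonal to $F_{k-1}$, and consider $f=tf^*+f'$ with $f'\in F_{k-1}$. On the sphere $\|f'\|=C_1t$, with $C_1$ large, (16) gives

$$
(f',e(f))\ge c\|f\|^2-t\|f\|/\nu>0 .
$$

By Brouwer's theorem, the orthogonal projection of $e(f)$ onto $F_{k-1}$ vanishes for some $f'$ with $\|f'\|\le C_1t$.

For this choice, $t\le\|f\|\le Ct$. Hence $\|z\|\ge ct$ and $|z|\le Ct$. Since $e(f)=0$ on $B_{r_0}$, the function $z$ is harmonic there, and $\partial^\alpha z(0)=(G_\alpha,e(f))=0$ for $|\alpha|<k$. Taylor's formula gives the pointwise bound. □

**Lemma 4.2.** *There are $L_0,\tau_0,\gamma>0$ with the following property. For every small $\ell>0$ there exist $\psi_0,\dots,\psi_m\in\mathcal F(s,L_0,\tau_0)$, $m\ge\ell^{-\gamma}$, such that*

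$$
|\psi_j-\psi_0|\le C\ell^s,\qquad\|\bar y(\psi_j)-\bar y(\psi_0)\|\ge c\ell^{s/2}\qquad(1\le j\le m).
$$

*The functions $\psi_j-\psi_0$ have pairwise disjoint supports, each contained in $n_0$ balls of radius $\ell$.*

*Proof.* Define $d$ by $d^{2k}=\ell^s$. Since $2k>s$, the quotient $d/\ell$ is a negative power of $\ell$. Apply Lemma 4.1 with $t=c_0d^k$, where $c_0$ is a small constant.

*Multipliers.* For $i\in\{0,1\}$ and $v\in B_{c_0}$, let $\mu^{i,v}$ be the unique signed measure on $d(X+v)$ with

$$
\langle\mu^{i,v},P\rangle=\langle\mu^0,P\rangle+i\sum_{|\alpha|\le k}c_\alpha\partial^\alpha P(0)\qquad\text{for }\deg P\le2k .
$$

Inserting the Lagrange polynomials shows that its weights are $1/n_0+O(|v|+td^{-k})$. We fix $c_0$ so small that the weights are at least $1/(2n_0)$, and that $4c_0$ is less than all distances in $X$. Then $\mu^{i,v}\ge0$ and $G\mu^{i,v}\ge\Theta$ on $B_{r_0}$.

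Taylor expansion of $G(\cdot,\xi)$ gives $|G\mu^{i,v}-f^0-if|\le Cd^{2k+1}$ on $O$. Let $u^{i,v}:=u[G\mu^{i,v}]$ and $y^{i,v}:=Su^{i,v}$. From (14) and Lemma 4.1 we obtain

$$
|y^{i,v}-y^0-iz|\le Cd^{2k+1},\qquad|y^{i,v}-y^0|\le C_2(d^{2k}+|x|^{2k})\quad\text{in }\Omega.\tag{17}
$$

Moreover, $u^{i,v}\le7b/8$ on $B^*$. Hence $y^{i,v}+\tau_0\le Sb$ on $D$ for a fixed $\tau_0>0$.

*State bounds.* Take $\chi\in C_c^\infty(B_{r_0/2})$ with $0\le\chi\le1$ and $\chi=1$ on $B_{r_0/4}$. Define

$$
\psi_0:=\chi\,\big(y^0-C_2(d^{2k}+|x|^{2k})\big),\qquad
\psi^{i,v}:=\psi_0+(y^{i,v}-\psi_0)\sum_{\xi\in d(X+v)}\beta\Big(\frac{\cdot-\xi}{\ell}\Big).
$$

By (17) and $y^{i,v}\ge0$, we have $\psi_0\le\psi^{i,v}\le y^{i,v}$. The second inequality is an equality on $\operatorname{supp}\mu^{i,v}$.

Since $-\Delta y^0=b$ in $B_{r_0}$, the $C^s$ norm of $\psi_0$ is bounded. Since $y^{i,v}-y^0$ is harmonic in $B_{r_0}$, (17) gives $|D^l(y^{i,v}-\psi_0)|\le C_ld^{2k-l}$ on $B_{2d}$. Consequently

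$$
|D^l(\psi^{i,v}-\psi_0)|\le C_l\,\ell^{s-l}\qquad(l\ge0).\tag{18}
$$

Thus all these bounds lie in $\mathcal F(s,L_0,\tau_0)$ for a fixed $L_0$. By Lemma 2.2, $\bar y(\psi^{i,v})=y^{i,v}$.

*Selection.* For at least one $i\in\{0,1\}$ we have $\|y^0+iz-\bar y(\psi_0)\|\ge\|z\|/2$. For this $i$ and all $v$, (17) gives $\|y^{i,v}-\bar y(\psi_0)\|\ge cd^k=c\ell^{s/2}$. Let $v$ run through a maximal $3\ell/d$-separated subset of $B_{c_0}$. This produces at least $c(d/\ell)^N$ bounds whose differences from $\psi_0$ have disjoint supports. □

**Theorem 4.3.** *Let $s>0$, $1\le p\le\infty$, $L\ge L_0$ and $\tau\le\tau_0$. Then $E_p(\sigma,\mathcal F)\asymp\omega_{\mathcal F}(\sigma)$ as $\sigma\to0$. The same holds if $\bar u$ is replaced by $\bar y$ in (1).*

*Proof.* In Lemma 4.2 we have $\|\psi_1-\psi_0\|_p\le C\ell^{s+N/p}$. Choose $\ell$ so that the right-hand side equals $\sigma$. Then (13), or its analogue for states, gives the lower bound $c\ell^{s/2}$. The upper bounds follow from Theorem 3.4. In both steps we use that $S$ is bounded in $L^2(\Omega)$. □

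**Remark 4.4.** Measuring the noise in a stronger norm does not help. Let $l\in\mathbb N$ and $\theta>1/2$, and take $s$ with $\theta(s-l)>s/2$. By (18), no estimate $\|\bar y(\psi)-\bar y(\tilde\psi)\|\le C\|\psi-\tilde\psi\|_{C^l}^\theta$ holds uniformly on $\mathcal F(s,L_0,\tau_0)$.

## 5. Lower bounds for separated constraints

The class $\mathcal G$ might contain only problems whose state constraint is inactive. A lower bound therefore needs an assumption.

**Assumption (C).** Some $\hat\psi\in\mathcal G(s,L/2,2\tau)$ has a multiplier $\hat\mu$ which, on a ball $\hat B\subset\Omega'$, has a density between two positive constants.

We write $\hat u,\hat y$ for the corresponding solution. The constants may now depend on $\hat\psi$.

Assumption (C) holds for large $L$ and small $\tau$ whenever there is a closed ball in $\Omega'$ on which $y_d$ is smooth and $0<u[0]<b$. To see this, take a small nonzero smooth density $\hat\mu\ge0$ supported inside that ball, and put $\hat u=u[G\hat\mu]$. By (6) the control bounds remain inactive in the ball, and by elliptic regularity $\hat y=S\hat u$ is smooth inside it. Let $0\le\chi\le1$ be a cutoff function supported inside the ball and equal to one on $\operatorname{supp}\hat\mu$. Then $\hat\psi=\chi(\hat y+1)-1$ has the required properties.

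We put $\mathcal L:=\nu\Delta^2+1$ and $s':=\max\{s,2\}$. We may assume that $\hat B$ is centered at the origin.

**Lemma 5.1.** *Assume (C). There is $\delta_0>0$ with the following property. Let $z\in H^4(\mathbb R^N)$ and $\phi\ge0$ have compact support in $\hat B$, and let $\|z\|_{C^{s'}}+\|\phi\|_{C^s}\le\delta_0$. Suppose that $\mu:=\hat\mu+\mathcal Lz\ge0$ and $\langle\mu,\phi\rangle=0$. Then $\psi:=\hat\psi+z-\phi$ belongs to $\mathcal G$, and $\bar u(\psi)=\hat u-\Delta z$.*

*Proof.* On $\hat B$ we have $\hat y=\hat\psi$ and $2\tau\le\hat u\le b-2\tau$. For small $\delta_0$, the bound $\psi$ satisfies (A), and $u:=\hat u-\Delta z$ differs from $\hat u$ by at most $\tau$.

Since $S\mathcal Lz=-\nu\Delta z+Sz$, we have $J'(u)-G\mu=J'(\hat u)-G\hat\mu$. This function vanishes on $\hat B$, and $u=\hat u$ elsewhere. Hence $u=u[G\mu]$ by (4).

The function $Su-\psi=\hat y-\hat\psi+\phi$ is nonnegative on $D$ and vanishes $\mu$-a.e. Thus $u=\bar u(\psi)$ by Lemma 2.2. Finally, $Su-\psi\ge\hat y-\hat\psi$ gives (B). □

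Next we show that the multiplier can be prescribed on a small ball. For a bounded function $\lambda$ and $r\in\{1,\frac12,\frac14,\dots\}$ we put

$$
w_\lambda(r):=r^{4-N}\sup_x\int_{B_r(x)}|\lambda|\,d\xi .
$$

Sums over $r$ run through these dyadic values.

Let $\Phi$ be the fundamental solution of $\mathcal L$ with Fourier transform $(1+\nu|\xi|^4)^{-1}$. It is smooth away from the origin. A dyadic partition of unity in frequency gives $\Phi=\sum_r\Phi_r$ with $|D^l\Phi_r(x)|\le C_lr^{4-N-l}(1+|x|/r)^{-N-1}$. Consequently

$$
|D^l(\Phi_r*\lambda)|\le C_l\,r^{-l}w_\lambda(r),\qquad\|\Phi*\lambda\|_{C^{s'}}\le C\sum_rr^{-s'}w_\lambda(r).\tag{19}
$$

We fix $\chi\in C_c^\infty(\hat B)$ with $\chi=1$ on $\frac12\hat B$.

**Lemma 5.2.** *Assume (C) and $s<4$. There are a ball $B'\subset\frac14\hat B$ centered at the origin and a number $\delta_1>0$ with the following property. Let $\lambda\ge0$ be bounded and supported in $B'$, with $\sum_rr^{-s'}w_\lambda(r)\le\delta_1$. Then*

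$$
z_\lambda:=\chi\,\Phi*(\lambda-1_{B'}\hat\mu)
$$

*satisfies $\|z_\lambda\|_{C^{s'}}\le\delta_0/2$. The measure $\hat\mu+\mathcal Lz_\lambda$ is nonnegative and equals $\lambda$ on $B'$.*

*Proof.* Let $r_1\le1$ be the radius of $B'$. In (19), the function $1_{B'}\hat\mu$ contributes at most $C\sum_rr^{4-N-s'}\min\{r,r_1\}^N$. This tends to zero with $r_1$, because $s'<4$. The norm bound follows.

Next, $\mathcal Lz_\lambda=\lambda-1_{B'}\hat\mu+h$, where $h$ collects the terms with derivatives of $\chi$. The function $h$ is supported in $\hat B\setminus\frac12\hat B$ and satisfies $|h|\le C(\delta_1+r_1^N)$. For small $\delta_1$ and $r_1$, this is less than the density of $\hat\mu$. □

We denote by $T(a,\Lambda)$ the set of points whose distance from $\Lambda\mathbb Z^N$ in the maximum norm is less than $a$.

**Lemma 5.3.** *Assume (C) and $s>2$. There is $\delta>0$ such that, for every small $\ell$, there exist $\psi_*\in\mathcal G$ and $m\asymp\ell^{(4-s)_+-N}$ disjoint balls $B_\ell(x_j)\subset\hat B$ with the following property. For every $a\in\{0,1\}^m$,*

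$$
\psi_a:=\psi_*+\delta\ell^s\sum_ja_j\,\beta\Big(\frac{\cdot-x_j}\ell\Big)\in\mathcal G,\qquad\bar u(\psi_a)=\bar u(\psi_*)-\Delta(\psi_a-\psi_*).
$$

*Proof.* We have $\|\psi_a-\psi_*\|_{C^s}\le C\delta$ and $|\mathcal L(\psi_a-\psi_*)|\le C\delta\ell^{s-4}$. For $s\ge4$, take $\psi_*=\hat\psi$ and apply Lemma 5.1 with $\phi=0$.

For $2<s<4$, put $\Lambda^N=\ell^{N-4+s}$, so that $\ell\ll\Lambda\ll1$. Let $\lambda$ equal $\delta'\ell^{s-4}$ on $\frac12B'\cap T(\ell,\Lambda)$ and zero elsewhere. In the ranges $r\le\ell$, $\ell\le r\le\Lambda$ and $r\ge\Lambda$, the number $r^{-s}w_\lambda(r)$ is at most $C\delta'$ times

$$
(r/\ell)^{4-s},\qquad(\ell/r)^{N-4+s},\qquad r^{4-s},
$$

respectively. All three exponents are positive, so Lemma 5.2 applies for a small fixed $\delta'$.

Take $\psi_*=\hat\psi+z_\lambda$, and let the $x_j$ be the lattice points in $\frac14B'$. On the balls $B_\ell(x_j)$ the multiplier has density $\delta'\ell^{s-4}$. Hence Lemma 5.1 applies to $z=z_\lambda+\psi_a-\psi_*$ if $\delta$ is small. □

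For $s\le2$ the two states will differ on a much larger set than the two bounds.

**Lemma 5.4.** *Assume (C) and $s\le2$. Put $V=\ell^2$ if $N\ge3$, and $V=\ell^2|\log\ell|$ if $N=2$. For every small $\ell$ there are $\psi_0,\psi_1\in\mathcal G$ with*

$$
\|\psi_0-\psi_1\|_p\le C\ell^sV^{1/p},\qquad\|\bar u(\psi_0)-\bar u(\psi_1)\|\ge c\ell^{s/2}.
$$

*Proof.* We take $\lambda:=\delta|T|^{-1}1_T$ with a small constant $\delta$. The set $T$ depends on the dimension.

*The set for $N=2$.* Let $\Lambda=|\log\ell|^{-1/2}$, $d=\ell^{s/2}/\Lambda$ and $T=\frac14B'\cap T(\ell,\Lambda)$. Then

$$
r^{-2}w_\lambda(r)\le C\delta\big(r^2+\Lambda^2\min\{1,r^2/\ell^2\}\big).
$$

*The set for $N\ge3$.* Let $d=\ell^{s/2}$, $\Lambda^N=d^{N-2}$, $\Lambda_1^N=d^2\ell^{N-2}$ and

$$
T=\tfrac14B'\cap T(d,\Lambda)\cap T(\ell,\Lambda_1).
$$

The numbers $\ell\le\Lambda_1\le d\le\Lambda$ divide the values of $r$ into five ranges. In increasing order of these ranges, $r^{-2}w_\lambda(r)$ is at most $C\delta$ times

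$$
(r/\ell)^2,\qquad(\ell/r)^{N-2},\qquad(r/d)^2,\qquad(d/r)^{N-2},\qquad r^2 .
$$

In both cases we have

$$
|T|\asymp V,\qquad T\subset T(d,\Lambda),\qquad d\ll\Lambda,\qquad\Lambda^Nd^{4-N}=\ell^s .
$$

Fix an integer $k\ge5$ such that $d^k\le\ell^{s+2}$ for small $\ell$. Summing the estimates for $w_\lambda$ gives

$$
\sum_rr^{-2}w_\lambda(r)\le C\delta,\qquad\sum_rw_\lambda(r)\min\{1,(d/r)^k\}\le C\delta\ell^s.\tag{20}
$$

*Two multipliers.* Let $e_1$ be the first unit vector. For $i\in\{0,1\}$ define

$$
\lambda_i:=2^{1-k}\sum_{j\equiv i\ (\mathrm{mod}\ 2)}\binom kj\,\lambda(\cdot-4jd\,e_1).
$$

These are convex combinations of translates of $\lambda$. So Lemma 5.2 applies to both if $\delta$ is small.

Let $z:=z_{\lambda_0}-z_{\lambda_1}=\chi\,\Phi*(\lambda_0-\lambda_1)$. The function $\lambda_0-\lambda_1$ is a multiple of a $k$-th difference of $\lambda$ with step $4d$. Hence (19), (20) and the smoothness of $\Phi$ away from the origin give

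$$
\|z\|_{C^2}\le C\delta,\qquad a:=\sup|z|\le C\delta\ell^s,\qquad|z|\le Cd^k\ \text{ outside }\tfrac12B'.\tag{21}
$$

Choose $\varphi\in C_c^\infty(B'\cap T(2d,\Lambda))$ with $0\le\varphi\le1$, $\varphi=1$ on $T$ and $|\Delta\varphi|\le Cd^{-2}$. Then $\|\Delta\varphi\|^2\le Cd^{N-4}\Lambda^{-N}=C\ell^{-s}$. The translates of $T$ with $j\ge1$ do not meet $\operatorname{supp}\varphi$. Therefore

$$
2^{1-k}\delta=(\mathcal Lz,\varphi)\le C\ell^{-s/2}\|\Delta z\|+C\ell^s ,
$$

and so $\|\Delta z\|\ge c\ell^{s/2}$.

*Two bounds.* Let $T^*$ be the union of the $k+1$ translates of $T$. Its $\ell$-neighborhood has measure at most $CV$. Choose $\vartheta\in C_c^\infty(B')$ with $0\le\vartheta\le1$ and $|D^l\vartheta|\le C_l\ell^{-l}$. We require that $\vartheta=0$ on $T^*$, and that $\vartheta=1$ on the part of $\frac12B'$ outside this neighborhood. Put

$$
\phi_0:=a\vartheta,\qquad\phi_1:=(a-z)\vartheta,\qquad\psi_i:=\hat\psi+z_{\lambda_i}-\phi_i .
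$$

The functions $\phi_i$ are nonnegative and vanish wherever the multipliers have mass. By (21) and the product estimate in Hölder spaces,

$$
\|\phi_i\|_{C^s}\le C(\|z\|_{C^s}+a\ell^{-s})\le C\delta .
$$

For small $\delta$, Lemma 5.1 shows that $\psi_i\in\mathcal G$ and $\bar u(\psi_0)-\bar u(\psi_1)=-\Delta z$. Finally, $\psi_0-\psi_1=(1-\vartheta)z$. By (21), its $L^p$ norm is at most $C\ell^sV^{1/p}+Cd^k\le C\ell^sV^{1/p}$. □

**Theorem 5.5.** *Let $s>0$ and $1\le p\le\infty$, and assume (C). Then $E_p(\sigma,\mathcal G)\asymp\omega_{\mathcal G}(\sigma)$ as $\sigma\to0$.*

*Proof.* The upper bound is Theorem 3.4. For the lower bound we use (13), each time choosing $\ell$ so that the estimate for the distance of the two bounds equals $\sigma$. For $s\le2$, the pair is given by Lemma 5.4.

For $s>2$, compare $a=(0,\dots,0)$ with $a=(1,\dots,1)$ in Lemma 5.3. The distances of the bounds and of the controls have the orders

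$$
\ell^{\,s+(4-s)_+/p}\qquad\text{and}\qquad\ell^{\,s-2+(4-s)_+/2}.
$$

This gives (3) for $s\le4$, and the exponent $1-2/s$ for $s>4$. Changing only one component of $a$ gives the orders $\ell^{s+N/p}$ and $\ell^{s-2+N/2}$, and hence the remaining exponent. □

## 6. Feasible regularized solutions

We call a method $R$ *feasible* if $R(g)\in U$ and $SR(g)\ge\psi$ on $D$ for every $\psi\in\Psi(g)$. Put $\rho:=\sigma^{s/(s+N/p)}$. The construction in part (i) below follows [6, Section 5].

**Theorem 6.1.** (i) *There is a feasible method such that, in the situation of Theorem 3.4,*

$$
\|R(g)-\bar u(y_c)\|\le C(\omega_{\mathcal A}(\sigma)+\rho),\qquad J(R(g))-J(\bar u(y_c))\le C\rho .
$$

(ii) *Under (C), every feasible method satisfies, for $g=\hat\psi$,*

$$
\|R(g)-\hat u\|\ge c\rho,\qquad J(R(g))-J(\hat u)\ge c\rho .
$$

*Proof.* (i) By (11), any two elements of $\Psi(g)$ differ on $D$ by at most $C_3\rho$. Take $R(g)=(1-\delta)u_0^\sigma+\delta b$ with $\delta=C_3\rho/\tau$. For $\psi\in\Psi(g)$,

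$$
SR(g)\ge(1-\delta)(\psi-C_3\rho)+\delta(\psi+\tau)\ge\psi .
$$

The estimates follow from Theorem 3.4, from $J(u_0^\sigma)\le J(\bar u(y_c))$, and from the Lipschitz continuity of $J$ on $U$.

(ii) Let $\ell^s=\rho$ and let $c$ be small. For every $x\in D$, the function $\hat\psi+c\rho\,\beta((\cdot-x)/\ell)$ lies in $\Psi(g)$. Hence $SR(g)\ge\hat\psi+c\rho$ on $D$. Now (7) gives $J(R(g))-J(\hat u)\ge c\rho\,\hat\mu(D)$. The Lipschitz continuity of $J$ gives the bound for the control. □

Under the hypotheses of Theorems 4.3 and 5.5, the best control error of feasible methods therefore has the order $\omega_{\mathcal F}(\sigma)$ on $\mathcal F$ and $\omega_{\mathcal G}(\sigma)+\rho$ on $\mathcal G$.

## 7. Random noise

The numerical tests in [6] perturb $y_c$ at random. We consider the observations

$$
Y(x)=y_c(x)+Z(x),\qquad x\in h\mathbb Z^N\cap\Omega',
$$

with independent standard normal variables $Z(x)$. There are $n\asymp h^{-N}$ observations. Taking the infimum over all measurable estimators, we define

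$$
\mathcal R_n(\mathcal A):=\inf_R\sup_{y_c\in\mathcal A}\big(\mathbb E\|R(Y)-\bar u(y_c)\|^2\big)^{1/2}.
$$

**Theorem 7.1.** *The following statements hold as $n\to\infty$.*

(i) *If $s>0$, $L\ge L_0$ and $\tau\le\tau_0$, then $\mathcal R_n(\mathcal F)\asymp(\log n/n)^{s/(4s+2N)}$.*

(ii) *If (C) holds and $s\ge4$, then $\mathcal R_n(\mathcal G)\asymp n^{-(s-2)/(2s+N)}$.*

(iii) *If (C) holds and $2<s<4$, then $c\,n^{-s/(4s+2N)}\le\mathcal R_n(\mathcal G)\le C(\log n/n)^{s/(4s+2N)}$.*

*Proof. Upper bounds.* We use classical local polynomial fitting [17, 18]. Take a grid of cubes of side $\ell\gg h$. On each cube contained in $\Omega'$, fit a polynomial of degree $s_0$ by least squares. Define $g(x)$ by the polynomial of the nearest such cube, which lies within distance $C\ell$ of $x$.

The bias is $O(\ell^s)$. The scaled coefficients have Gaussian errors of variance $O((n\ell^N)^{-1})$. Hence

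$$
\mathbb E\|g-y_c\|_\infty\le C\Big(\ell^s+\sqrt{\tfrac{\log n}{n\ell^N}}\Big),\qquad\mathbb E\|g-y_c\|_2^2\le C\Big(\ell^{2s}+\tfrac1{n\ell^N}\Big).
$$

In the respective norm, choose $\psi$ from a countable dense subset of $\mathcal F$ so that its distance from $g$ is minimal up to $\ell^s$. Then $\psi$ obeys the same estimate as $g$. Put $R(Y)=\bar u(\psi)$.

For (i) and (iii), use (8) with $\ell^{2s+N}=\log n/n$. For (ii), use Lemma 3.3 with $p=2$, Jensen's inequality and $\ell^{2s+N}=1/n$. That lemma extends to all $\sigma>0$ because $U$ is bounded.

*Lower bound in* (i). Apply Lemma 4.2 with $\ell^{2s+N}=c_1\log n/n$. Let $P_j$ be the law of $Y$ for $y_c=\psi_j$, and let $\bar P$ be the mean of $P_1,\dots,P_m$. Put

$$
q_j:=\sum_x(\psi_j-\psi_0)(x)^2\le Cn\ell^{2s+N}=Cc_1\log n .
$$

Since the supports are disjoint,

$$
\int\Big(\frac{d\bar P}{dP_0}-1\Big)^2dP_0=\frac1{m^2}\sum_{j=1}^m(e^{q_j}-1)\le\ell^\gamma n^{Cc_1}.
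$$

For small $c_1$ this tends to zero, and so does the total variation distance between $\bar P$ and $P_0$.

All controls $\bar u(\psi_j)$, $j\ge1$, have distance at least $2c\ell^{s/2}$ from $\bar u(\psi_0)$. The event $\{\|R(Y)-\bar u(\psi_0)\|<c\ell^{s/2}\}$ has asymptotically the same probability under $P_0$ and $\bar P$. Hence, under one of $P_0,\dots,P_m$, the error is at least $c\ell^{s/2}$ with probability at least $1/3$.

*Lower bounds in* (ii) *and* (iii). Apply Lemma 5.3 with $\ell^{2s+N}=1/n$. If two vectors $a$ differ in one component, the corresponding laws have bounded Kullback–Leibler divergence. Assouad's lemma [18, Theorem 2.12] then says that every estimator of $a$ misclassifies at least $cm$ components in expectation, for some $a$.

On $B_\ell(x_j)$, the control $\bar u(\psi_a)$ is one of two functions, determined by $a_j$. Their squared distance is $c\ell^{2s-4+N}$. Estimating $a_j$ by the function closer to $R(Y)$ gives

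$$
\mathcal R_n(\mathcal G)^2\ge cm\,\ell^{2s-4+N}\asymp\ell^{\,2s-4+(4-s)_+}.
$$

This proves both lower bounds. □

**Remark 7.2.** For random noise on $\mathcal G$, we have not closed the logarithmic gap in (iii). For $s\le2$ we have only the upper bound inherited from $\mathcal F$. The deterministic orders (2) and (3) have no such gaps.
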